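# A ONE-STEP PROOF OF THE ORACLE PROPERTIES OF PENALIZED LIKELIHOOD FOR REGRESSION MODELS WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider the theorem of Garcia, Ibrahim and Zhu (2010) that penalized likelihood estimation with missing data is root-$n$ consistent, sparse, and asymptotically normal. We give a proof in which one directional derivative yields an exact formula for the estimator, and all three properties are read from that formula. We assume fixed dimension, independent observations, a regular observed-data likelihood, and penalty conditions of Fan–Li type. The proof then produces a local maximizer with the three properties. For the SCAD and adaptive LASSO penalties at the usual tuning rates, it covers every consistent local maximizer. For these penalties it also covers the global maximizer, provided the true parameter is a well-separated maximum of the likelihood.

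*Key words and phrases:* Adaptive LASSO, missing data, oracle properties, penalized likelihood, SCAD.

## 1. Introduction

The smoothly clipped absolute deviation penalty (SCAD) (Fan and Li (2001)) and the adaptive LASSO (ALASSO) (Zou (2006)) select covariates and estimate their coefficients in a single optimization. Garcia, Ibrahim and Zhu (2010) brought these methods to regression models with missing data. Their main result, Theorem 1, states that the penalized estimator has the oracle properties: root-$n$ consistency, sparsity, and asymptotic normality.

Existing proofs of such results proceed in stages. Fan and Li (2001) obtain the rate by bounding the criterion on a sphere, deduce sparsity from the rate by a sign argument, and then expand the estimating equations. Zou (2006), for convex criteria, proves convergence of the rescaled minimizers and treats sparsity by a separate argument. A third approach first solves the problem restricted to the true model, analyzes that solution, and verifies its optimality in the full problem. Other solutions must then be excluded. Versions of it appear in Kim, Choi and Oh (2008), Fan and Lv (2011), Kwon and Kim (2012), and Loh and Wainwright (2017). The recent two-stage analysis of Nishiyama (2026) also rests on a preliminary rate. These later papers allow growing dimension, which we do not.

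Our aim is to show that, in fixed dimension and under the conditions of Section 3, the stages can be replaced by one calculation. Take a maximizer in a neighborhood of the truth, and average the Hessian along the segment joining the two. Use this matrix to take one Newton step from the truth within the true model. The penalized likelihood increases from the maximizer toward the resulting point unless the two coincide, so they coincide. The argument needs no preliminary rate, sparsity lemma, restricted optimization problem, subgradient, or argmax theorem.

Several ingredients are known. The averaged Hessian and the block elimination occur in the primal-dual witness method (Wainwright (2009), Loh and Wainwright (2017)), where they are applied to the solution of the restricted problem. Loh and Wainwright (2015) test the first-order condition in the direction of the true parameter. The quantity $\inf_t\{t+p'_\lambda(t)\}$ comes from the discussion of thresholding in Fan and Li (2001). Conclusions about all local solutions, or all consistent ones, appear in Xiong, Dai and Qian (2011), Kim and Kwon (2012), and Loh and Wainwright (2017). What we have not seen elsewhere is a comparison point built from the unknown maximizer itself, before that maximizer is known to be sparse. This is what merges the stages.

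Section 2 sets up the model, and Section 3 gives the conditions and the theorem. Section 4 checks the conditions for SCAD and ALASSO and explains by example why two of them are needed. Section 5 contains some discussion, and the proof is in the Appendix.

## 2. Penalized Likelihood for Regression Models with Missing Data

### 2.1. Model formulation

Subject $i$ has a response $y_i$, fully observed covariates $x_i$, partially observed covariates $z_i$, and missingness indicators $r_i$. The $n$ subjects are independent, and $y_i$ has conditional mean $g((x_i^T,z_i^T)\beta)$ with $\beta\in\mathbb R^p$. Integrating out the missing part $z_{m,i}$ of $z_i$ gives the observed-data log-likelihood $\ell=\sum_{i=1}^n\ell_i$, where

$$
\ell_i(\eta)=\log\int f(y_i|x_i,z_i,\beta,\tau)\,f(z_i|x_i,\alpha)\,f(r_i|y_i,x_i,z_i,\xi)\,dz_{m,i}.
$$

The parameter $\eta=(\beta,\tau,\alpha,\xi)$ ranges over a set $\Theta$ of fixed dimension. The last factor can be dropped when the covariates are missing at random.

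Let $\eta^*$ be the true value, with $\beta_j^*\ne0$ for $j\le p_1$ and $\beta_j^*=0$ for $j>p_1$. Split $\beta=(\beta_{(1)},\beta_{(2)})$ accordingly, and reorder the parameter as

$$
\eta=(\theta,\beta_{(2)}),\qquad \theta=(\beta_{(1)},\tau,\alpha,\xi).
$$

Block subscripts 1 and 2 on vectors and matrices refer to $\theta$ and $\beta_{(2)}$.

### 2.2. Penalized likelihood

The criterion to be maximized is

$$
P(\eta)=\ell(\eta)-n\sum_{j=1}^p p_{\lambda_j}(|\beta_j|).
$$

Each $p_{\lambda_j}$ vanishes at 0, is nondecreasing on $[0,\infty)$, and is differentiable on $(0,\infty)$. The $\lambda_j$ may depend on $n$ and on the data.

Let $h_n$ be the gradient of $\sum_{j\le p_1}p_{\lambda_j}(|\beta_j|)$ with respect to $\theta$ at $\theta^*$. Its entries are $p'_{\lambda_j}(|\beta_j^*|)\operatorname{sgn}(\beta_j^*)$ for $j\le p_1$, followed by zeros. For small $\rho>0$, put

$$
b_n(\rho)=\max_{j\le p_1}\ \sup_{|t-|\beta_j^*||\le\rho}|p''_{\lambda_j}(t)|,
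\qquad
m_n(\rho)=\min_{j>p_1}\ \inf_{0<t\le\rho}\{t+p'_{\lambda_j}(t)\}.
$$

We set $b_n(\rho)=\infty$ if one of these second derivatives does not exist.

## 3. Theoretical Results

The existence statement uses four conditions.

**(A1)** On a fixed ball in $\Theta$ centered at $\eta^*$, each $\ell_i$ is three times continuously differentiable. There are random variables $W_i$ that bound $\|\nabla\ell_i(\eta^*)\|^2$ and the absolute third derivatives of $\ell_i$ on the ball, and
$$\lim_{K\to\infty}\sup_n n^{-1}\sum_{i=1}^nE[W_i1(W_i>K)]=0.$$

**(A2)** $E\nabla\ell_i(\eta^*)=0$ for all $i$, $-n^{-1}\nabla^2\ell(\eta^*)\xrightarrow{p}A$, and $n^{-1}\sum_i\nabla\ell_i(\eta^*)\nabla\ell_i(\eta^*)^T\xrightarrow{p}B$. Here $A$ and $B$ are constant matrices, and $A$ is positive definite.

**(A3)** $h_n=O_p(n^{-1/2})$, and $b_n(Mn^{-1/2})=o_p(1)$ for each fixed $M$.

**(A4)** $\sqrt n\,\liminf_{t\downarrow0}p'_{\lambda_j}(t)\xrightarrow{p}\infty$ for each $j>p_1$.

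Two further conditions identify which maximizers have the oracle properties.

**(A5)** For some fixed $\rho>0$, $b_n(\rho)=o_p(1)$ and $\sqrt n\,m_n(\rho)\xrightarrow{p}\infty$. Also, $p_{\lambda_j}(|\beta_j^*|)=o_p(1)$ for $j\le p_1$.

**(A6)** For each $\delta>0$ there is a $\kappa>0$ such that, with probability tending to one, $\ell(\eta)\le\ell(\eta^*)-\kappa n$ for all $\eta\in\Theta$ with $\|\eta-\eta^*\|\ge\delta$.

**Theorem 1.** *Under* (A1)–(A4), *there is an estimator $\hat\eta_\lambda=(\hat\theta_\lambda,\hat\beta_{(2)\lambda})$ that is a local maximizer of $P$ with probability tending to one, and that has the following properties.*

(i) *Rate:* $\hat\eta_\lambda-\eta^*=O_p(n^{-1/2})$.

(ii) *Sparsity:* $\Pr(\hat\beta_{(2)\lambda}=0)\to1$.

(iii) *Asymptotic normality:*
$$\sqrt n\,(\hat\theta_\lambda-\theta^*+A_{11}^{-1}h_n)\xrightarrow{d}N(0,\,A_{11}^{-1}B_{11}A_{11}^{-1}).$$

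*If* (A5) *also holds, then* (i)–(iii) *hold for every consistent sequence of local maximizers. If* (A5) *and* (A6) *both hold, then* (i)–(iii) *hold for every sequence of global maximizers.*

The Appendix obtains all three properties from the identity

$$
\hat\theta_\lambda=\theta^*+H_{11}^{-1}\{n^{-1}\nabla_\theta\ell(\eta^*)-h_n\},\qquad \hat\beta_{(2)\lambda}=0, \tag{3.1}
$$

which holds with probability tending to one for a matrix $H=A+o_p(1)$.

Part (iii) is often written with the diagonal matrix of the $p''_{\lambda_j}(|\beta_j^*|)$, padded with zeros, added to $A_{11}$. By (A3) the two forms are equivalent. If $A=B$ and $h_n=o_p(n^{-1/2})$, then $\sqrt n(\hat\theta_\lambda-\theta^*)$ has the oracle limit $N(0,A_{11}^{-1})$.

Garcia, Ibrahim and Zhu (2010) place their conditions (C1)–(C7), and the mean and covariance in (iii), in an online supplement that was not available to us. Conditions (A1)–(A4) follow our recollection of that list, which adapts the conditions of Fan and Li (2001). We have not been able to compare the two word for word, and two points deserve mention.

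First, the customary condition bounds $p''_{\lambda_j}$ only at $|\beta_j^*|$, whereas (A3) bounds it within distance $Mn^{-1/2}$ of that point. This makes no difference for SCAD and ALASSO with $\lambda_j\to0$. For general penalties, the theorem is false under the pointwise condition alone (Example 2).

Second, those authors define the estimator as a maximizer of $P$ but explain their theorem as an existence statement. Theorem 1 covers both readings, the global one under (A5) and (A6). Condition (A5) holds for both of their penalties (Example 1). Condition (A6) is automatic in the usual identically distributed setting, and it cannot be dropped in general (Example 3).

## 4. Examples

### 4.1. Example 1: SCAD and ALASSO

For ALASSO, $p_\lambda(t)=\lambda t$. For SCAD, $p'_\lambda(t)=\lambda$ when $t\le\lambda$, and $p'_\lambda(t)=(a\lambda-t)_+/(a-1)$ when $t>\lambda$, with $a>2$ fixed. The usual tuning rates are

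$$
\sqrt n\min_{j>p_1}\lambda_j\xrightarrow{p}\infty,\qquad
\max_{j\le p_1}\lambda_j=\begin{cases}o_p(1)&\text{for SCAD},\\ O_p(n^{-1/2})&\text{for ALASSO}.\end{cases}
$$

These rates imply (A3)–(A5). Both penalties satisfy $t+p'_\lambda(t)\ge\lambda$ for all $t>0$, so $m_n(\rho)\ge\min_{j>p_1}\lambda_j$ for every $\rho$. Now take $\rho=\min_{j\le p_1}|\beta_j^*|/2$. For ALASSO, $b_n(\rho)=0$ and the nonzero entries of $h_n$ are $\pm\lambda_j$. For SCAD, once $a\lambda_j<\rho$ the penalty equals the constant $(a+1)\lambda_j^2/2$ within distance $\rho$ of $|\beta_j^*|$. Thus $h_n=0$ and $b_n(\rho)=0$ with probability tending to one. In both cases $p_{\lambda_j}(|\beta_j^*|)=o_p(1)$ for $j\le p_1$.

For (A6), suppose that the subjects are identically distributed, $\Theta$ is compact, and $\ell_1$ is continuous with an integrable envelope. The uniform law of large numbers (Newey and McFadden (1994, Lemma 2.4)) says that $E\ell_1$ is continuous and $\sup_\Theta|n^{-1}\ell-E\ell_1|=o_p(1)$. Hence (A6) holds whenever $\eta^*$ is the unique maximizer of $E\ell_1$.

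### 4.2. Example 2: a pointwise curvature bound

Let the $y_i$ be independent $N(\beta,1)$ with $\beta^*=1$. Take $\lambda=n^{-1/4}$ and

$$
p'_\lambda(t)=\frac{\lambda(t-1)^2}{(t-1)^2+\lambda^4}.
$$

Then $p'_\lambda(1)=p''_\lambda(1)=0$ and $p'_\lambda(0+)/\lambda\to1$. A positive local maximizer satisfies $\beta=\bar y-p'_\lambda(\beta)\le\bar y$. The event $\bar y<1-n^{-1/2}$ has probability $\Phi(-1)$. On it $p'_\lambda(\beta)>\lambda/2$, and so $\beta<1-n^{-1/4}/2$. Thus no local maximizer is root-$n$ consistent.

### 4.3. Example 3: a maximum that is not well separated

Let $y_i=g(x_i\beta)+e_i$, with $g(t)=t(t-1)$, independent standard normal errors, $\Theta=[-2,2]$, and $\beta^*=1$. Take $x_i=1+u_i$, where $u_i=(-1)^ii^{-1/4}/2$. Let $w(\beta)$ be the vector with entries

$$
g(x_i\beta)-g(x_i)=(\beta-1)x_i(x_i\beta+u_i).
$$

All the $w(\beta)$ lie in one plane, so uniformly in $\beta$,

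$$
\ell(\beta)-\ell(1)=O_p(1)\|w(\beta)\|-\|w(\beta)\|^2/2.
$$

At least $\lfloor n/2\rfloor$ indices have $u_i\beta\ge0$, so $\|w(\beta)\|^2\ge(\beta-1)^2\lfloor n/2\rfloor n^{-1/2}/16$. Hence $E\ell$ has a unique maximizer for $n\ge2$, and the unpenalized estimator is consistent.

Conditions (A1)–(A5) hold for SCAD with $\lambda=n^{-1/8}$. However, $\|w(0)\|^2=O(n^{1/2})$ gives $\sup\ell-\ell(0)=O_p(n^{1/2})$, while the penalty term on $|\beta|\ge1/2$ is eventually $(a+1)n^{3/4}/2$. The global maximizer therefore lies in $|\beta|<1/2$ with probability tending to one, and it is inconsistent.

## 5. Discussion

We have derived the oracle properties from the single identity (3.1). The likelihood enters the local argument only through the two limits in (S.1) below. Neither the missing data mechanism nor the convexity of the penalty plays a role. The results are for a fixed dimension and a fixed $\eta^*$.

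Garcia, Ibrahim and Zhu (2010) have a second theorem, on the tuning criterion $\mathrm{IC}_Q(\lambda)=-2Q(\hat\eta_\lambda|\hat\eta_0)+\hat c_n(\hat\eta_\lambda)$. Here $Q$ is the EM function, assumed finite, $\hat\eta_0$ maximizes $\ell$, and $\hat c_n$ measures complexity. That theorem is not our target, but it is short under (A6). The EM inequality (Dempster, Laird and Rubin (1977)) gives

$$
Q(\hat\eta_0|\hat\eta_0)-Q(\hat\eta_\lambda|\hat\eta_0)\ \ge\ \ell(\hat\eta_0)-\ell(\hat\eta_\lambda)\ \ge\ \ell(\eta^*)-\ell(\hat\eta_\lambda).
$$

Apply (A6) with $\delta=\min_{j\le p_1}|\beta_j^*|$. With probability tending to one, the right side is at least $\kappa n$ for every $\lambda$ whose fit omits an important covariate. If $\hat c_n$ is uniformly $o_p(n)$, all such $\lambda$ have $\mathrm{IC}_Q(\lambda)>\mathrm{IC}_Q(0)$. This is their part (a), with (A6) in place of their hypothesis on $\delta_Q$. Their parts (b) and (c) are immediate, since the hypotheses there make the difference in complexity dominate the difference in $Q$.

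## Appendix: Proof of Theorem 1

**Setup.** Put $S_n=n^{-1}\nabla\ell(\eta^*)$. By (A1) and (A2),

$$
\sqrt n\,S_n\xrightarrow{d}N(0,B),\qquad -n^{-1}\nabla^2\ell(\eta)=A+o_p(1)+O_p(\|\eta-\eta^*\|), \tag{S.1}
$$

the second uniformly on the ball in (A1). The first is the Lindeberg–Feller theorem: (A1) gives Lindeberg's condition and makes $n^{-1}\sum_iW_i$ uniformly integrable, so the last limit in (A2) also holds in mean. The second is the mean value theorem, with $n^{-1}\sum_iW_i=O_p(1)$.

Take any radii $0<\epsilon_n\le\rho_n$, possibly random, such that

$$
\rho_n\xrightarrow{p}0,\qquad \sqrt n\,\rho_n\xrightarrow{p}\infty,\qquad b_n(\rho_n)\xrightarrow{p}0,\qquad \sqrt n\,m_n(\epsilon_n)\xrightarrow{p}\infty. \tag{S.2}
$$

Such radii exist. By (A3) we can take $\rho_n=M_nn^{-1/2}$ with $M_n\to\infty$ slowly enough. By (A4) it then suffices to take $\epsilon_n$ so small that $m_n(\epsilon_n)\ge\min\{m_n(0+)/2,1\}$. Define

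$$
U_n=\{\eta:\|\theta-\theta^*\|\le\rho_n,\ \|\beta_{(2)}\|\le\epsilon_n\},\qquad
L(\eta)=n^{-1}\ell(\eta)-\sum_{j\le p_1}p_{\lambda_j}(|\beta_j|).
$$

With probability tending to one, $U_n$ lies in the ball of (A1) and $L$ has bounded second derivatives on $U_n$. By (S.1), (S.2), and (A3),

$$
G:=\nabla L(\eta^*)=S_n-(h_n,0)=O_p(n^{-1/2}),\qquad \sup_{U_n}\|\nabla^2L+A\|=o_p(1). \tag{S.3}
$$

**The identity.** Let $\hat\eta$ be any local maximizer of the restriction of $P$ to $U_n$. One exists because $P$ is upper semicontinuous and $U_n$ is compact. Put

$$
H=-\int_0^1\nabla^2L\big(\eta^*+s(\hat\eta-\eta^*)\big)\,ds,\qquad
\tilde\eta=\eta^*+(H_{11}^{-1}G_1,\,0),\qquad
R=G_2-H_{21}H_{11}^{-1}G_1,
$$

and let $v=\hat\eta-\tilde\eta$. Then $v_2=\hat\beta_{(2)}$, and

$$
\nabla L(\hat\eta)=G-H(\hat\eta-\eta^*)=(0,R)-Hv. \tag{S.4}
$$

By (S.3), $H=A+o_p(1)$, and both $\tilde\eta-\eta^*$ and $R$ are $O_p(n^{-1/2})$, uniformly in the choice of $\hat\eta$. Fix $c\in(0,1]$ below the smallest eigenvalue of $A$. By (S.2), with probability tending to one,

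$$
H-cI\ \text{is positive definite},\qquad \tilde\eta\ \text{is interior to}\ U_n,\qquad |R_j|<c\,m_n(\epsilon_n)\quad(j>p_1).
$$

On this event, move from $\hat\eta$ toward $\tilde\eta$ along $\hat\eta-sv$, $0\le s\le1$. The path stays in $U_n$, and each coefficient with $j>p_1$ becomes $(1-s)\hat\beta_j$, so those that are zero stay zero. With sums over the $j>p_1$ for which $\hat\beta_j\ne0$, local maximality and (S.4) give

$$
\begin{aligned}
0\ \ge\ \frac1n\frac{d}{ds}P(\hat\eta-sv)\Big|_{s=0+}
&=v^THv+\sum_j\Big\{|\hat\beta_j|\,p'_{\lambda_j}(|\hat\beta_j|)-R_j\hat\beta_j\Big\}\\
&\ge c\|v_1\|^2+\sum_j|\hat\beta_j|\Big\{c|\hat\beta_j|+p'_{\lambda_j}(|\hat\beta_j|)-|R_j|\Big\}.
\end{aligned}
$$

Since $c\le1$ and $p'_{\lambda_j}\ge0$, each factor in braces on the last line is at least $c\,m_n(\epsilon_n)-|R_j|>0$. Therefore the sum is empty and $v_1=0$. That is, $\hat\eta=\tilde\eta$, which is (3.1).

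**Conclusions.** Since $\tilde\eta$ is interior to $U_n$, $\hat\eta$ is a local maximizer of $P$ itself. It is the only one in $U_n$ with probability tending to one, because (S.4) makes $\hat\theta$ a stationary point of $L(\theta,0)$, which is strictly concave there by (S.3). Parts (i) and (ii) are read from (3.1). Part (iii) follows from (3.1), (S.1), and Slutsky's theorem, because

$$
\sqrt n\,(\hat\theta-\theta^*+A_{11}^{-1}h_n)=A_{11}^{-1}\sqrt n\,(S_n)_1+o_p(1).
$$

Under (A5), let $\check\eta$ be a consistent local maximizer. The radii $\epsilon_n=\rho_n=\|\check\eta-\eta^*\|+n^{-1/4}$ satisfy (S.2), and $\check\eta\in U_n$. So the argument above applies to $\check\eta$.

Under (A5) and (A6), a global maximizer $\check\eta$ satisfies $\ell(\check\eta)\ge P(\check\eta)\ge P(\eta^*)=\ell(\eta^*)-o_p(n)$. It is therefore consistent by (A6), and the preceding paragraph applies. ∎
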